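\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\F}{\mathcal F}
\newcommand{\tlo}{\underline\theta}
\newcommand{\thi}{\overline\theta}

\title{A Two-Point Proof of Group-Envelope Dominance for $\Gamma$-Robust Multiple-Choice Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust multiple-choice knapsack problem splits into ordinary knapsack problems, one per uncertainty threshold. Shao (2026) bounds a whole interval of these problems with one Lagrange multiplier and proves that the bound is at least as strong as the group-clique relaxation. That proof applies strong duality to a linear program indexed by all threshold--option pairs. We prove the same theorem without any duality theorem. The clique relaxation is a single concave inequality that is exact on binary selections, and a suitable multiplier is obtained by mixing two selections. Exactness on a single threshold follows as a special case. We also recover the running-time and certification guarantees, the former from a telescoping identity that reduces the evaluation algorithm to three steps.
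\end{abstract}

\noindent\textbf{Keywords:} robust optimization; multiple-choice knapsack; Lagrangian bounds; elementary proofs.

\section{Introduction}

Under budgeted uncertainty, a binary solution is robust feasible exactly when it satisfies a nominal constraint at one of finitely many thresholds \citep{BS2003}. A search over these thresholds needs bounds that cover many of them at once. \citet{BGK2023} obtain such bounds from linear programs in which the threshold is confined to an interval and the rows are aggregated over cliques. For models that choose one option per group, \citet{Shao2026} instead shares one Lagrange multiplier across the interval. The main comparison result of that paper, its Theorem~2, states that the resulting group-envelope bound is valid and never exceeds the clique bound.

The original proof writes the envelope bound as an epigraph linear program and passes to its dual, which has a variable for every threshold--option pair. It then builds the three families of clique variables from a dual solution, checks the clique constraints, and invokes strong duality. A separate application of strong duality gives exactness on a single threshold. We know of no other proof.

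This paper makes two simplifications. First, it proves the dominance theorem, including singleton exactness, with no auxiliary linear program and no appeal to duality or separation. The ingredients are one scalar identity and concavity along one line segment. Second, it writes the Lagrangian as an explicit signed sum of hinge functions, so that simultaneous evaluation needs no case distinctions. The guarantee for the multiplier search is included to complete the account. The bound and its guarantees are Shao's; the contribution here lies in the proofs. The dominance proof is contained in Section~\ref{sec:bound} and does not use Section~\ref{sec:evaluation}.

\section{Robust MCKP and prior-art boundary}

\subsection{The threshold family}

There are $n$ groups with finite nonempty option sets $J_i$, and $K:=\sum_i|J_i|$ options in total. The data are real values $v_{ij}$, real resource contributions $a_{ij}$, deviations $d_{ij}\ge0$, and a budget $\Gamma\in\{0,\ldots,n\}$. Let
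\[
X:=\Bigl\{x\ge0:\ \sum_{j\in J_i}x_{ij}=1\ \text{for all } i\Bigr\},
\qquad v(x):=\sum_{i,j}v_{ij}x_{ij},
\]
and call the binary points of $X$ \emph{selections}. The robust multiple-choice knapsack problem (MCKP) asks for a most valuable selection whose total resource contribution is at least the sum of its $\Gamma$ largest deviations.

With $\pos{t}:=\max\{t,0\}$, define the \emph{slack} at threshold $\theta$ by
\[
g(x,\theta):=\sum_{i,j}r_{ij}(\theta)x_{ij}-\Gamma\theta,
\qquad r_{ij}(\theta):=a_{ij}-\pos{d_{ij}-\theta}.
\]
List zero and the deviations, without repetition, as $b_0<\cdots<b_{B-1}$. A selection is robust feasible if and only if $g(x,b_k)\ge0$ for some $k$ \citep{BS2003}. This fact motivates the definitions but is not used in the proofs. Put
\[
C(\theta):=\max_{x\in X}g(x,\theta),\qquad
\F:=\{k:C(b_k)\ge0\},\qquad
L(\theta):=\max\{v(x):x\in X,\ g(x,\theta)\ge0\},
\]
where an empty maximum is $-\infty$. For $\lambda\ge0$, the Lagrangian value is
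\begin{equation}\label{eq:D}
D(\lambda,\theta):=\max_{x\in X}\{v(x)+\lambda g(x,\theta)\}
=\sum_i\max_{j\in J_i}\{v_{ij}+\lambda r_{ij}(\theta)\}-\lambda\Gamma\theta .
\end{equation}
The maxima defining $C$ and $D$ separate over the groups, so both are attained at selections.

\citet{Shao2026} writes the capacity row as $\sum_{i,j}c_{ij}(\theta)x_{ij}\le C(\theta)$, with $c_{ij}(\theta):=\max_h r_{ih}(\theta)-r_{ij}(\theta)$. On $X$ the slack of that row equals $g(x,\theta)$. Hence $L$ and $D$ are the same quantities as in that paper, and \eqref{eq:D} is its baseline cancellation (Theorem~3 there).

\subsection{Prior-art boundary}

Table~\ref{tab:boundary} sets the present arguments beside the original ones. The comparator is due to \citet{BGK2023}, in the exactly-one form stated by \citet{Shao2026}. Identity~\eqref{eq:split} is a clamped version of an identity in Shao's proof. The prefix and suffix maxima of Section~\ref{sec:evaluation}, and the search procedure, also come from that paper.

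The general principle that a Lagrangian bound is at least as strong as a linear relaxation goes back to \citet{Geoffrion1974}. Our choice of multiplier is in essence Fourier--Motzkin elimination of one variable \citep{Schrijver1986}, the device also used in the one-dimensional step of the Hahn--Banach theorem. Mixing a feasible solution with an infeasible one is familiar from Lagrangian approximation algorithms \citep{JV2001}. We claim none of these ideas as new, and no theorem from these sources is assumed in the proofs.

\begin{table}[ht]
\centering\small
\caption{The original proofs and their replacements.}\label{tab:boundary}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\textwidth}>{\raggedright\arraybackslash}p{0.38\textwidth}>{\raggedright\arraybackslash}p{0.33\textwidth}}
\toprule
Step & \citet{Shao2026} & Treatment here\\
\midrule
Comparator & Construct $(x,p,z)$ from dual variables and verify the rows & Eliminate $p$, leaving one concave inequality\\
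Dominance & Epigraph LP, its dual with up to $B(K+1)$ variables, strong duality & One segment between two points\\
Singleton exactness & Strong duality for a second LP & Special case of dominance\\
Evaluation & Blocks, clipped crossovers, and cases for empty envelopes and $\lambda=0$ & One identity for all $\theta$ and all $\lambda\ge0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Dominance over threshold intervals}\label{sec:bound}

Fix an index interval $I=\{\ell,\ldots,u\}$, and write $\tlo:=b_\ell$, $\thi:=b_u$, and $T:=[\tlo,\thi]$. The group-envelope bound is
\[
U(I):=\inf_{\lambda\ge0}\phi_I(\lambda),
\qquad \phi_I(\lambda):=\max_{k\in I\cap\F}D(\lambda,b_k).
\]
The clique bound $Q(I)$ is the maximum of $v(x)$ over $x\in X$, $p\ge0$, and $0\le z\le\thi-\tlo$, subject to
\begin{align}
\sum_{i,j}\bigl(-a_{ij}+\pos{d_{ij}-\thi}\bigr)x_{ij}+\sum_ip_i+\Gamma z&\le-\Gamma\tlo,\label{eq:capacity}\\
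\sum_j\pos{\min\{d_{ij},\thi\}-\tlo}\,x_{ij}&\le p_i+z\qquad(i=1,\ldots,n).\label{eq:clique}
\end{align}
Let $\hat d_{ij}$ be the point of $T$ nearest to $d_{ij}$, and define on $X\times T$
\[
G(x,\theta):=\sum_{i,j}r_{ij}(\thi)x_{ij}-\sum_i\Bigl[\sum_j\hat d_{ij}x_{ij}-\theta\Bigr]_+-\Gamma\theta .
\]
This function is concave, being a linear function minus a sum of convex ones.

\begin{lemma}[Concave form of the comparator]\label{lem:concave}
We have $Q(I)=\max\{v(x):(x,\theta)\in X\times T,\ G(x,\theta)\ge0\}$. Moreover, $G(x,\theta)=g(x,\theta)$ for every selection $x$ and every $\theta\in T$.
\end{lemma}

\begin{proof}
Put $\theta=\tlo+z$. The coefficients in \eqref{eq:clique} equal $\hat d_{ij}-\tlo$, so that row reads $p_i\ge\sum_j\hat d_{ij}x_{ij}-\theta$. Taking each $p_i\ge0$ as small as possible turns \eqref{eq:capacity} into $G(x,\theta)\ge0$. The second claim is the identity
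\begin{equation}\label{eq:split}
\pos{d-\thi}+\pos{\hat d-\theta}=\pos{d-\theta}\qquad(\theta\in T),
\end{equation}
summed over the selected options. Both sides of \eqref{eq:split} equal $d-\theta$ if $d\ge\theta$, and both vanish otherwise.
\end{proof}

\begin{theorem}[Validity, dominance, and singleton exactness]\label{thm:main}
For every interval $I$,
\[
\max_{k\in I\cap\F}L(b_k)\le U(I)\le Q(I).
\]
If $I=\{k\}$ with $k\in\F$, the three quantities are equal.
\end{theorem}

\begin{proof}
Assume $I\cap\F\ne\varnothing$, since otherwise the first two quantities are $-\infty$. The first inequality holds because $v(x)\le v(x)+\lambda g(x,b_k)\le D(\lambda,b_k)$ whenever $x\in X$ and $g(x,b_k)\ge0$.

Let $S$ be the finite set of pairs $s=(x,b_k)$ with $x$ a selection and $k\in I\cap\F$, and write $v(s):=v(x)$. By Lemma~\ref{lem:concave}, $G=g$ on $S$. Some pair has $g\ge0$, so $Q:=Q(I)$ is finite. Since \eqref{eq:D} is attained at a selection, it suffices to find $\lambda\ge0$ with
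\begin{equation}\label{eq:goal}
v(s)+\lambda g(s)\le Q\qquad\text{for all }s\in S.
\end{equation}

Take the least $\lambda\ge0$ for which this inequality holds at the finitely many pairs with $g<0$. It remains to check a pair $t\in S$ with $g(t)\ge0$. If $\lambda=0$, Lemma~\ref{lem:concave} gives $v(t)\le Q$, as required. If $\lambda>0$, minimality gives a pair $s$ with $g(s)<0$ and $v(s)+\lambda g(s)=Q$. Choose $\mu\in(0,1]$ with $(1-\mu)g(s)+\mu g(t)=0$. By concavity, $G\ge0$ at $(1-\mu)s+\mu t$, so Lemma~\ref{lem:concave} yields
\[
Q\ \ge\ (1-\mu)v(s)+\mu v(t)\ =\ (1-\mu)Q+\mu\bigl(v(t)+\lambda g(t)\bigr).
\]
As $\mu>0$, this proves \eqref{eq:goal}.

If $I=\{k\}$, every $\hat d_{ij}$ equals $b_k$. Then $G=g$ on all of $X\times T$, and $Q(I)=L(b_k)$.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~2 and Proposition~1 of \citet{Shao2026}; the remaining assertion of that proposition, that a finite set of multipliers gives a bound at least $U(I)$, is immediate from the definition of an infimum. The proof also shows that dominance is not special to clique rows. It applies unchanged to the bound $\sup\{v:G\ge0\}$ for any concave $G$ on $X\times T$ with $G\ge g$ on $S$.

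\section{Simultaneous evaluation by signed hinges}\label{sec:evaluation}

Fix $\lambda\ge0$ and one group, drop the group index, and number the options so that $d_1\le\cdots\le d_m$. Put
\[
\alpha_j:=v_j+\lambda a_j,\qquad \beta_j:=\alpha_j-\lambda d_j,\qquad
A_j:=\max_{h\le j}\alpha_h,\qquad R_j:=\max_{h\ge j}\beta_h,
\]
with $A_0=R_{m+1}=-\infty$.

\begin{lemma}[Hinge expansion]\label{lem:hinge}
For every $\theta$,
\[
\max_j\{v_j+\lambda r_j(\theta)\}
=R_1+\lambda\theta+\sum_{j=1}^{m-1}\pos{\lambda\theta-A_j+R_{j+1}}-\sum_{j=1}^{m}\pos{\lambda\theta-A_j+R_j}.
\]
\end{lemma}

\begin{proof}
Let $M_j:=\max\{A_j,R_{j+1}+\lambda\theta\}$ and $N_j:=\max\{A_j,R_j+\lambda\theta\}$, and let $q$ count the options with $d_j\le\theta$. Option $j$ scores the smaller of $\alpha_j$ and $\beta_j+\lambda\theta$, namely the former for $j\le q$ and the latter for $j>q$. The left side is therefore $M_q$. Both numbers of option $j$ occur in the maximum $N_j$, and dropping the smaller gives $N_j=M_{j-1}$ for $j\le q$ and $N_j=M_j$ for $j>q$. Hence $M_q=M_0+\sum_{j=1}^m(M_j-N_j)$. Subtracting $A_j$ from both $M_j$ and $N_j$ gives the formula.
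\end{proof}

\subsection{A three-step algorithm}

Summing Lemma~\ref{lem:hinge} over the groups in \eqref{eq:D} gives
\begin{equation}\label{eq:hinges}
D(\lambda,\theta)=\rho+(n-\Gamma)\lambda\theta+\sum_{e=1}^{2K-n}\sigma_e\pos{\lambda\theta-\tau_e}.
\end{equation}
Here $\rho$ is the sum of the numbers $R_1$. Each pair $(\sigma_e,\tau_e)$ is $(1,A_j-R_{j+1})$ or $(-1,A_j-R_j)$ for some group and some $j$.

\begin{algorithm}[ht]
\caption{One multiplier at all thresholds}\label{alg:hinges}
\begin{algorithmic}[1]
\State Compute $\rho$ and all $(\sigma_e,\tau_e)$, and set $B$ array cells to $(0,0)$.
\State For each $e$, add $(\sigma_e,\sigma_e\tau_e)$ to the first cell $k$ with $\lambda b_k\ge\tau_e$, if there is one.
\State Form the prefix sums $(w_k,y_k)$ of the array and return $\rho+(n-\Gamma+w_k)\lambda b_k-y_k$ for each $k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact evaluation and complexity]\label{thm:evaluation}
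In real arithmetic, after $O(K\log K)$ sorting, Algorithm~\ref{alg:hinges} computes all values $D(\lambda,b_k)$ for a given $\lambda\ge0$ in $O(B+K\log(B+1))$ time and $O(B+K)$ storage. The set $\F$ is computed within the same bounds.
\end{theorem}

\begin{proof}
The prefix sum at $k$ collects exactly the hinges with $\tau_e\le\lambda b_k$, so the output is \eqref{eq:hinges}. Step~1 takes $O(B+K)$ time, step~2 makes fewer than $2K$ binary searches, and step~3 takes $O(B)$ time. Only the groups, the hinges, and arrays of length $B$ are stored. A run with $v=0$ and $\lambda=1$ returns every $C(b_k)$, which determines $\F$.
\end{proof}

Replacing the entries outside $\F$ by $-\infty$ gives the output and the bounds of Theorem~5 in \citet{Shao2026}, to be compared with the $BK$ scores of a direct evaluation. The same count covers the original algorithm, which adds $M_q$ on each of the at most $m+1$ blocks where $q$ is constant, using at most one binary search per block.

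\subsection{Certified multiplier search}

The search of \citet{Shao2026} evaluates $\phi_I$ at $0,\lambda_0,2\lambda_0,4\lambda_0,\ldots$, for some $\lambda_0>0$, until the value fails to decrease. Its first bracket runs from zero to the last point evaluated. Each golden-section step compares two interior points and discards the end segment beyond the one with the larger value, breaking ties arbitrarily. Let
\[
H_I:=\sum_i\max_{j\in J_i}\max\{|a_{ij}|,|a_{ij}-d_{ij}|\}+\Gamma\thi .
\]

\begin{corollary}[Certified bound]\label{cor:search}
Suppose $I\cap\F\ne\varnothing$. Then $\phi_I$ is finite, convex, piecewise linear, and $H_I$-Lipschitz. The doubling phase terminates, and every bracket contains a minimizer. For any $\bar\lambda$ in a bracket of width $\delta$,
\[
U(I)\le\phi_I(\bar\lambda)\le U(I)+H_I\delta\le Q(I)+H_I\delta .
\]
For $I=\{k\}$ this reads $L(b_k)\le\phi_I(\bar\lambda)\le L(b_k)+H_I\delta$.
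\end{corollary}

\begin{proof}
The function $\phi_I(\lambda)=\max_{s\in S}\{v(s)+\lambda g(s)\}$ is a maximum of finitely many lines. Their slopes satisfy $|g(s)|\le H_I$, because $a_{ij}-d_{ij}\le r_{ij}(b_k)\le a_{ij}$. One slope is nonnegative, so $\phi_I$ is eventually nondecreasing and the doubling stops. If $\lambda_1\ne\lambda_2$ and $\phi_I(\lambda_1)\le\phi_I(\lambda_2)$, convexity gives $\phi_I\ge\phi_I(\lambda_2)$ on the side of $\lambda_2$ away from $\lambda_1$. Thus the first bracket contains a minimizer, and each contraction keeps one. The Lipschitz bound and Theorem~\ref{thm:main} give the inequalities.
\end{proof}

This is Theorem~6 of \citet{Shao2026}. In particular, stopping once $H_I\delta\le\eta$ leaves an excess of at most $\eta$.

\subsection{Scope and limitations}

All statements concern real arithmetic; floating-point safeguards and the computational study of \citet{Shao2026} are not revisited. The set $S$ can be exponentially large, but it appears only in proofs and is never enumerated. The two-point argument relies on there being one robust constraint, and hence one multiplier.

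\section{Conclusion}

The envelope bound dominates the clique bound because the clique relaxation is a concave extension of the slack on selections. Given that description, the least multiplier that handles the pairs with negative slack also handles all other pairs, as one segment shows. The same argument yields singleton exactness, and a telescoping identity yields the evaluation bound.

\end{document}
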